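# Two Conditional Bures Distances Identify the Joint Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

*The conditional kernel Bures (CKB) metric of Luo and Ren compares two domains through an operator in which the label has been averaged out. We ask how many CKB distances must vanish before two joint distributions with continuous labels agree up to the symmetries of the construction. Under completeness and sub-Gaussian label tails, the answer is exactly two: 1) one label kernel never suffices, even with all regularization parameters; 2) for scalar labels, Gaussian kernels of two bandwidths suffice, and an explicit pair of kernels suffices in every dimension; 3) a third distance removes every assumption on the target except the tail bound; 4) the required gap between the squared bandwidths is optimal up to a factor of two. Label shift is allowed throughout, and the regularization parameters are arbitrary and fixed.*

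## 1. Discussions

**What does a vanishing CKB distance guarantee?**

Luo and Ren [1] align two domains by minimizing the Bures distance between their conditional covariance operators, and they emphasize that this is well defined for continuous labels. Their Theorem 1 states that zero distance implies $P^s_{X|Y}=P^t_{X|Y}$ if the embedded pair $(\phi(X),\psi(Y))$ is Gaussian. The regression extension [2, Proposition 1] uses the same hypothesis.

This hypothesis is not available. A $c_0$-universal kernel is bounded, and a bounded Gaussian variable is constant, so $X$ would have to be constant. Nor can the hypothesis simply be deleted, because $\mathbb E[\operatorname{Cov}(\phi(X)\mid Y)]$ is unchanged by any invertible relabeling of $Y$.

The operator that is actually computed in [1] is regularized, and regularization makes it depend on the label kernel. So we ask how many label kernels are needed to recover the joint distribution.

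**Why can two distances suffice?**

Linear algebra suggests that they cannot. Each distance tests a quadratic form on functions of the label. In finite dimension two positive forms can be diagonalized together, and every sign change of the common axes preserves both.

For continuous labels, analyticity removes this ambiguity. Two vanishing distances force a one-parameter family of distances to vanish. We continue this family through infinitely many sheets of a Riemann surface. On each sheet there is a point where the unknown label covariance drops out. The values at these points determine a power spectrum, and the problem becomes one of phase retrieval.

**Relation to earlier work.**

**Connection:** Conditional covariance operators are studied in [3, 4]. The marginal covariance embedding is injective under the 3-splitting property [5], and we reuse that argument in our last step. Identification by joint diagonalization is classical [6], and Hu and Schennach [7] combine it with completeness. Phase retrieval by factorization of entire functions is also classical [8]. Our sampling step is a complex-frequency analogue of the square-root sampling of Grohs and Liehr [9]. Continuation across a continuous spectrum is a standard tool of scattering theory, and one of our examples follows the idea of von Neumann and Wigner [10] of prescribing an eigenfunction first.

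**Difference:** Discrepancies built from conditional or joint mean embeddings are known to identify conditional distributions; see [11] for a recent unified treatment. They compare source labels with target labels. CKB evaluates the label kernel only within each domain, so those arguments do not apply. To our knowledge, no identification theorem for CKB with satisfiable hypotheses was known.

**About scope and limitations.**

The results concern exact vanishing of population distances, and we prove no stability rate. Finite label sets are not covered. We do not determine the best tail constant, which lies in $[1/2,1]$. For labels in $\mathbb R^c$ with $c\ge2$, we only locate the least number of *Gaussian* kernels between $3$ and $c+2$.

## 2. Details of the Setting

Let $\mathcal X$ be locally compact, Hausdorff and second countable. Fix a $c_0$-universal kernel on $\mathcal X$, that is, a bounded kernel whose real RKHS $\mathcal H_{\mathcal X}$ is a dense subspace of $C_0(\mathcal X)$. Labels lie in $\mathbb R^c$. A *label kernel* is a real, bounded, continuous, positive semidefinite kernel $\ell$ on $\mathbb R^c$.

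For a joint law $P$ and $\varepsilon>0$, the population version of the operator computed in [1] is

$$\mathbf R=\mathbf R_{XX}-\mathbf R_{XY}(\mathbf R_{YY}+\varepsilon I)^{-1}\mathbf R_{YX},$$

where all covariance operators are centered and $Y$ is embedded by $\ell$. Superscripts $s,t$ denote the source and the target. The CKB distance is given by

$$d_{\ell,\varepsilon}^2=\operatorname{tr}\Big(\mathbf R^s+\mathbf R^t-2\sqrt{\sqrt{\mathbf R^s}\,\mathbf R^t\sqrt{\mathbf R^s}}\Big).$$

It vanishes if and only if $\mathbf R^s=\mathbf R^t$ [12].

**Definition 1 (regular law)** *A law $P$ is regular if (i) $P_X$ has no atoms; (ii) the support of $P_Y$ has nonempty interior; (iii) for bounded continuous $g$, $\mathbb E[g(Y)\mid X]=0$ a.s. implies $g(Y)=0$ a.s.*

Condition (iii) is a weak form of bounded completeness. It holds if $Y$ is a function of $X$. It also holds if $X$ is a measurable injective function of $Y+N$, where the noise $N$ is independent of $Y$ and has a nowhere vanishing characteristic function.

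**Definition 2 (equivalence)** *The mirror of $P$ is the signed measure $2P_X\otimes P_Y-P$. We write $P^s\sim P^t$ if $P^t$ is the image of $P^s$, or of its mirror, under a map $(x,y)\mapsto(x,\pm y+y_0)$.*

We use two families of stationary kernels, written as functions of $z=y-y'$:

$$\ell^G_\sigma(z)=e^{-|z|^2/2\sigma^2},\qquad \ell^\gamma_\sigma(z)=\sigma\sqrt{2/\pi}\int_0^\infty\cos(\gamma(r)\cdot z)\,e^{-\sigma^2r^2/2}\,dr .$$

Here $\gamma(r)=(r^{\alpha_1},\dots,r^{\alpha_c})$ and $\alpha_j=2^{-(j-1)/c}\in(1/2,1]$. **For $c=1$ both families are the Gaussian kernel.**

Fix $0<\sigma_1<\sigma_2$ and $\varepsilon_1,\varepsilon_2>0$. Put $\Delta=\sigma_2^2-\sigma_1^2$ and $\kappa_i=\ell_{\sigma_i}/\varepsilon_i$, where $\ell_\sigma$ is the family under discussion. Write $d_i=d_{\ell_{\sigma_i},\varepsilon_i}$. Let $\kappa_3$ be the stationary kernel whose spectral density is the harmonic mean of those of $\kappa_1$ and $\kappa_2$, with respect to any common dominating measure. Write $d_3=d_{\kappa_3,1}$.

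Our tail condition is

$$\mathbb E^se^{\beta|Y|^2}+\mathbb E^te^{\beta|Y|^2}<\infty\quad\text{for some }\beta\text{ with }\beta\Delta>1. \tag{T}$$

Bounded labels satisfy (T) for any two distinct bandwidths. Sub-Gaussian labels satisfy it once $\sigma_2$ is large enough.

## 3. Results on Identification

**Theorem 1** *Assume* (T) *and use the family $\ell^\gamma_\sigma$.*

*(a) If $P^s$ and $P^t$ are regular, then*
$$d_1=d_2=0\quad\Longleftrightarrow\quad P^s\sim P^t .$$

*(b) If only $P^s$ is assumed regular, then $d_1=d_2=d_3=0$ if and only if $P^s\sim P^t$.*

The next corollary applies to the CKB+MMD objective of [1], which also matches the label marginals.

**Corollary 1** *Suppose the distances in either part of Theorem 1 vanish. Then $\mathbb E^t[Y\mid X]=\pm\mathbb E^s[Y\mid X]+\mathrm{const}$. Suppose further that $P^s_Y=P^t_Y$, that this law has no center of symmetry, and that the source mutual information $I(X;Y)$ exceeds one bit. Then $P^s=P^t$.*

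**Theorem 2** *Let $c\ge2$, assume* (T)*, and use the family $\ell^G_\sigma$. Let $P^s,P^t$ be regular with $d_1=d_2=0$.*

*(a) Then $d_{\ell,\varepsilon}=0$ for every radial label kernel $\ell$ and every $\varepsilon>0$.*

*(b) Let $\mathbf n_1,\dots,\mathbf n_{c-1}$ be the first $c-1$ coordinate vectors, and let $\mathbf n_c=(1,\dots,1)^T$. Suppose the distances also vanish for the $c$ kernels $\exp(-\frac12z^T(\sigma_1^2I+\mathbf n_j\mathbf n_j^T)^{-1}z)$, each at some positive regularization. Then $P^s\sim P^t$.*

Call $P^s,P^t$ *unrelated* if $P^t$ is not the image of $P^s$, or of its mirror, under any invertible affine map of the labels.

**Theorem 3** *Let $\mathcal X=\mathbb R^c$. For each of the following properties there are unrelated laws $P^s,P^t$ with $P^s_Y=P^t_Y$ that have it.*

*(a) Given any label kernel $\ell$: the laws are regular with bounded labels, and $d_{\ell,\varepsilon}=0$ for all $\varepsilon>0$.*

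*(b) Given $c=1$, $\sigma_1<\sigma_2$ and $0<\beta\Delta<\sigma_1^2/(2\sigma_2^2)$: the laws are regular, $\mathbb Ee^{\beta Y^2}<\infty$, and $d_1=d_2=0$ for some $\varepsilon_1,\varepsilon_2>0$.*

*(c) Given $c\ge2$ and two Gaussian kernels with arbitrary positive definite covariances: the laws are regular with bounded labels, and both distances vanish at all regularizations. The same holds with the set of all radial kernels in place of the two Gaussians.*

*(d) Given finitely many pairs $(\ell,\varepsilon)$: the laws have bounded labels, satisfy (i) and (ii) of Definition 1, and make all these distances vanish.*

Letting $\sigma_2/\sigma_1\to1$ in (b) shows that the constant $1$ in (T) cannot be replaced by any constant below $1/2$. Table 1 summarizes the counts.

Table 1. Least number of CKB distances that identify laws with bounded labels up to $\sim$.

| Laws | Label kernels | Number |
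|---|---|---|
| regular, any $c$ | unrestricted | **2** |
| regular, $c=1$ | Gaussian | **2** |
| regular, $c\ge2$ | Gaussian | between $3$ and $c+2$ |
| regular, $c\ge2$ | radial | no family suffices |
| without completeness | unrestricted | no finite family suffices |

## 4. Proofs

### 4.1. Preliminary: Operators on the Label Space

We begin with two classical results.

**Lemma 1 ([13], Theorem VI.14, analytic Fredholm theorem)** *Let $L$ be a holomorphic family of compact operators on a connected open set $\mathcal D\subset\mathbb C$. If $I+L$ is invertible at one point, then $(I+L)^{-1}$ is meromorphic on $\mathcal D$.*

**Lemma 2 ([14], §5.81, Carlson's theorem)** *Let $H$ be holomorphic on $\operatorname{Re}z\ge0$, with $H(z)=O(e^{k|z|})$ for some $k<\pi$. If $H$ vanishes at $0,1,2,\dots$, then $H=0$.*

Write $\mu=P_Y$. Let $L^2_0(\mu)$ be the space of mean-zero functions, complexified when needed. For $\kappa\in L^2(\mu\otimes\mu)$, let $T[\kappa]$ be the compression to $L^2_0(\mu)$ of the integral operator with kernel $\kappa$. Define $A:\mathcal H_{\mathcal X}\to L^2_0(\mu)$ by $Af=\mathbb E[f(X)\mid Y=\cdot\,]-\mathbb Ef(X)$. For a label kernel $\kappa$, put

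$$W[\kappa]=T[\kappa](I+T[\kappa])^{-1},\qquad M[\kappa]=A^*W[\kappa]A. \tag{1}$$

Let $\psi$ be any feature map of $\kappa$, and let $\tilde\psi=\psi-\mathbb E\psi(Y)$. Put $V=\mathbb E[\tilde\psi(Y)\otimes\tilde\psi(Y)]$ and $Cf=\mathbb E[f(X)\tilde\psi(Y)]$. With $Sg=\langle g,\tilde\psi(\cdot)\rangle$ we have $V=S^*S$, $C=S^*A$ and $T[\kappa]=SS^*$. Hence

$$M[\kappa]=C^*(I+V)^{-1}C. \tag{2}$$

The choice $\psi(y)=\ell(y,\cdot)/\sqrt\varepsilon$ gives $\mathbf R=\mathbf R_{XX}-M[\ell/\varepsilon]$.

**Lemma 3** *If $P^s_X$ has no atoms, then $d_{\ell,\varepsilon}=0$ if and only if $P^s_X=P^t_X$ and $M^s[\ell/\varepsilon]=M^t[\ell/\varepsilon]$.*

**Proof** It suffices to show that $\mathbf R^s=\mathbf R^t$ implies $P^s_X=P^t_X$. Let $e(x)=\mathbb E[\tilde\psi(Y)\mid X=x]$. By Eq. (2), $\langle f,\mathbf Rf'\rangle$ is the integral of $f\otimes f'$ against the finite signed measure

$$\operatorname{diag}_\#P_X-\big(1+\langle e(x),(I+V)^{-1}e(x')\rangle\big)P_X(dx)P_X(dx').$$

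The functions $f\otimes f'$ span a dense subspace of $C_0(\mathcal X^2)$, so this measure is the same in both domains. On the diagonal, the second term is purely atomic. Thus $P^s_X$ and $P^t_X$ have the same atomless part, and this part has mass one. ∎

Both kernel families can be written as

$$\ell_\sigma(z)=N_p\,\sigma^p\int_0^\infty\chi_r(z)\,r^{p-1}e^{-\sigma^2r^2/2}dr,\qquad \chi_r(z)=\int\cos(\xi\cdot z)\,\lambda_r(d\xi),$$

with a constant $N_p>0$. For $\ell^G$, $p=c$ and $\lambda_r$ is the uniform law on the sphere of radius $r$. For $\ell^\gamma$, $p=1$ and $\lambda_r$ is uniform on $\{\pm\gamma(r)\}$. In both cases $r$ is a function of $\xi$. Sections 4.1–4.4 apply to either family.

Let $\Lambda$ be the spectral measure of $\kappa_1$. From now on we use the feature map $\psi(y)=(\xi\mapsto e^{i\xi\cdot y})$ of $\kappa_1$ in the real Hilbert space

$$\mathcal H=\{g\in L^2(\Lambda;\mathbb C):g(-\xi)=\overline{g(\xi)}\}.$$

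Then $Cf$ is the function $F_f(\xi)=\int e^{i\xi\cdot y}Af(y)\,\mu(dy)$, and

$$\langle T[\chi_r]Af,Af\rangle=\int|F_f|^2d\lambda_r\qquad(r>0). \tag{3}$$

Let $b\ge0$ be bounded and even, and let $B$ be multiplication by $b$ on $\mathcal H$. The kernel with spectral measure $b\Lambda$ has feature map $B^{1/2}\psi$. By Eq. (2), its operator $M$ is

$$M_b=C^*B(I+VB)^{-1}C. \tag{4}$$

The kernel $\kappa_2$ corresponds to $b=\rho e^{-\Delta r^2/2}$, where $\rho=(\varepsilon_1/\varepsilon_2)(\sigma_2/\sigma_1)^p$.

**Lemma 4** *(a) An entire function on $\mathbb C^c$ that vanishes on a set of positive $\Lambda$-measure is zero. (b) If $P$ is regular, then $C$ has dense range in $\mathcal H$.*

**Proof** (a) For $\ell^G$ the set has positive Lebesgue measure, and the claim is standard. For $\ell^\gamma$, analyticity in $r$ makes the function vanish on all of $\gamma$ or all of $-\gamma$. Its Taylor series restricts to a series in the powers $r^{\alpha\cdot n}$, $n\in\mathbb N_0^c$. The $\alpha_j$ are rationally independent, because $x^c-2$ is irreducible. So the exponents are distinct, and only finitely many lie below any bound. The first nonzero term would dominate as $r\downarrow0$. Hence all coefficients vanish.

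(b) Let $g$ be orthogonal to the range, and put $\check g(y)=\langle g,\psi(y)\rangle$. This function is bounded and real analytic. It satisfies $\operatorname{Cov}(f(X),\check g(Y))=0$ for all $f\in\mathcal H_{\mathcal X}$, so $\mathbb E[\check g(Y)\mid X]$ is constant. By (iii), $\check g$ is constant on the support of $\mu$, and by (ii) it is constant everywhere. Thus $g\Lambda$ is a multiple of $\delta_0$. Since $\Lambda(\{0\})=0$, we get $g=0$. ∎

### 4.2. Proof of Proposition 1

The first step produces a continuum of vanishing distances.

**Proposition 1** *Let $P^s$ be regular and $d_1=d_2=0$. Assume that $P^t$ is regular or that $d_3=0$. Put $b=\rho e^{-\Delta r^2/2}$ and $b_\theta=b/(1-\theta+\theta b)$. Then $M^s_{b_\theta}=M^t_{b_\theta}$ for all $0<\theta<1$.*

**Proof** In each domain put

$$N=(I+V)^{1/2},\qquad Z=N^{-1}C,\qquad \Theta(b)=NB(I+VB)^{-1}N\ge0 .$$

Then $M_1=Z^*Z$ and $M_b=Z^*\Theta(b)Z$. We claim that

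$$\Theta(b_\theta)=\Theta(b)\big((1-\theta)I+\theta\,\Theta(b)\big)^{-1}. \tag{5}$$

For a multiplier bounded away from zero, $\Theta(b)^{-1}=N^{-1}(B^{-1}+V)N^{-1}$. Since $1/b_\theta=(1-\theta)/b+\theta$, this gives $\Theta(b_\theta)^{-1}=(1-\theta)\Theta(b)^{-1}+\theta I$. Applying this to $b+\delta$ and letting $\delta\downarrow0$ proves Eq. (5) by norm continuity.

By Lemmas 3 and 4, $Z^{s*}Z^s=Z^{t*}Z^t$ and $Z^s$ has dense range. So $Z^t=OZ^s$ for an isometry $O$ of $\mathcal H$. The condition $d_2=0$ then gives $O^*\Theta^t(b)O=\Theta^s(b)$. We show that

$$\Theta^t(b)\,O=O\,\Theta^s(b). \tag{6}$$

If $P^t$ is regular, then $O$ is onto and Eq. (6) is immediate.

Suppose instead that $d_3=0$. Put $D_s=I+\Theta^s(b)$ and $D_t=I+\Theta^t(b)$, so that $O^*D_tO=D_s$. The kernel $\kappa_3$ corresponds to $b_{1/2}$, and $\Theta(b_{1/2})=2I-2D^{-1}$ by Eq. (5). Hence $O^*D_t^{-1}O=D_s^{-1}$. The operator $E=D_t^{1/2}O-D_t^{-1/2}OD_s$ therefore satisfies $E^*E=D_s-2D_s+D_s=0$, which gives Eq. (6).

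Eqs. (5) and (6) give $O^*\Theta^t(b_\theta)O=\Theta^s(b_\theta)$, and the claim follows. ∎

### 4.3. Proof of Proposition 2

The second step removes the unknown operators $V^s$ and $V^t$.

**Proposition 2** *Under* (T) *and the hypotheses of Proposition 1,*
$$\int|F^s_f|^2d\lambda_r=\int|F^t_f|^2d\lambda_r\qquad\text{for all }f\in\mathcal H_{\mathcal X}\text{ and }r>0 .$$

**Proof** Fix $f$, and put $a=Af$ in each domain. This is a bounded real function.

*Step 1: complex frequencies.* For $u\in\mathbb C\setminus(-\infty,0]$ put $r(u)=\sqrt{2u/\Delta}$. Extend $\chi_r$ to $\operatorname{Re}r>0$, using principal branches throughout. Then $\chi_r(z)$ is an average of $\cos(\xi\cdot z)$ over vectors $\xi\in\mathbb C^c$ that are bounded for bounded $r$ and satisfy

$$|\xi|=O(|r|^{1/2})\ \ (r\to0),\qquad |\operatorname{Im}\xi|\le|\operatorname{Im}r|+o(|r|)\ \ (r\to\infty). \tag{7}$$

By (T), $Y$ has all exponential moments. So $u\mapsto T[\chi_{r(u)}]$ is holomorphic in Hilbert–Schmidt norm and bounded on bounded sets. Centering gives $T[\chi_r]=T[\chi_r-1]$, which is $O(|r|)$ as $r\to0$.

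The change of variables $u=\Delta r^2/2$ gives $T[\kappa_2]=\int_0^\infty m(u)\,du$, where

$$m(u)=N'\,u^{p/2-1}e^{-\sigma_2^2u/\Delta}\,T[\chi_{r(u)}].$$

The constant $N'>0$ is the same in both domains. The function $m$ is holomorphic on the slit plane and bounded on its bounded subsets. It is also bounded and integrable on $(0,\infty)$.

*Step 2: the family of Proposition 1.* Define

$$G(v)=\int_0^\infty\frac{m(u)}{1-e^{v-u}}\,du,\qquad v\notin[0,\infty)+2\pi i\mathbb Z .$$

This function is holomorphic and $2\pi i$-periodic. Put $v_0=\log\rho$ and $\zeta=e^{v-v_0}$.

On the line $\operatorname{Im}v=\pi$ we have $\zeta=-\theta/(1-\theta)$ for some $\theta\in(0,1)$. Then $b_\theta=(1-\zeta)b/(1-\zeta b)$ and $\zeta b=e^{v-u}$. So on this line, $(1-\zeta)G(v)$ is the operator $T$ of the kernel with spectral measure $b_\theta\Lambda$.

*Step 3: continuation.* Near $u=v$, the function $1/(1-e^{v-u})$ differs from $1/(u-v)$ by a holomorphic function. The Sokhotski–Plemelj formula therefore gives

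$$G(x+i0)-G(x-i0)=2\pi i\,m(x)\qquad(x>0).$$

The boundary values are continuous because $m$ is holomorphic near $x$. On the strip $0<\operatorname{Im}v<2\pi$ define

$$G_n(v)=G(v)-2\pi i\sum_{j=0}^{n-1}m(v+2\pi ij),\qquad n\ge0. \tag{8}$$

Periodicity and the jump formula give $G_n(x+2\pi i-i0)=G_{n+1}(x+i0)$ for $x>0$. By Morera's theorem, the formula $\tilde G(v+2\pi in)=G_n(v)$ defines a holomorphic function on the connected open set

$$\mathcal D=\{\operatorname{Im}v>0\}\setminus\bigcup_{n\ge1}\big((-\infty,0]+2\pi in\big).$$

Put $L(v)=(1-e^{v-v_0})\tilde G(v)$. These operators are compact, and they are positive on $\operatorname{Im}v=\pi$. By Lemma 1,

$$\mathcal E(v)=\langle L(v)(I+L(v))^{-1}a,a\rangle$$

is meromorphic on $\mathcal D$. By Eq. (1), Step 2 and Proposition 1, $\mathcal E^s=\mathcal E^t$ on $\operatorname{Im}v=\pi$. Hence $\mathcal E^s=\mathcal E^t$ on all of $\mathcal D$.

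*Step 4: the points where the inverse disappears.* For real $x$ and $0<\eta\le1$, $|1-e^{x+i\eta}|$ is at least a constant multiple of $\min(1,|x|+\eta)$. With the bounds on $m$, this gives $\|G_n(v_0+i\eta)\|=O(\log(1/\eta))$ as $\eta\downarrow0$, for each fixed $n$. Thus $\|L(v_0+2\pi in+i\eta)\|\to0$, and the Neumann series yields

$$\frac{\mathcal E(v_0+2\pi in+i\eta)}{1-e^{i\eta}}=\langle G_n(v_0+i\eta)a,a\rangle+O\big(\eta\log^2(1/\eta)\big).$$

The left side is the same in both domains. Therefore

$$\langle G^s_n(v_0+i\eta)a^s,a^s\rangle-\langle G^t_n(v_0+i\eta)a^t,a^t\rangle\longrightarrow0 .$$

Subtract these relations for $n+1$ and $n$, and use Eq. (8). The scalar factor in $m$ is nonzero and common to both domains. So the function

$$h(u)=\langle T^s[\chi_{r(u)}]a^s,a^s\rangle-\langle T^t[\chi_{r(u)}]a^t,a^t\rangle$$

vanishes at $u=v_0+2\pi in$ for every $n\ge1$.

*Step 5: uniqueness.* The inequality $\tau|Y|\le\beta|Y|^2+\tau^2/(4\beta)$ gives $(\mathbb Ee^{\tau|Y|})^2=O(e^{\tau^2/2\beta})$. Also $(\operatorname{Im}r(u))^2=(|u|-\operatorname{Re}u)/\Delta$. Put $\vartheta=1/(\beta\Delta)<1$. Since $a^s$ and $a^t$ are bounded, Eq. (7) gives

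$$|h(u)|\le\exp\Big(\tfrac\vartheta2(|u|-\operatorname{Re}u)+o(|u|)\Big)\qquad(u\to\infty).$$

For $\operatorname{Re}z\ge0$, let $H(z)=h(u)e^{\vartheta u/2}$ with $u=v_0+2\pi i(z+1)$. Then $H(z)=O(e^{k|z|})$ for every $k>\pi\vartheta$, and $H$ vanishes at $0,1,2,\dots$. Lemma 2 gives $H=0$, so $h=0$ on the slit plane. For $u>0$ this is the claim, by Eq. (3). ∎

### 4.4. Proof of Proposition 3

The third step recovers the phases.

**Proposition 3** *Assume* (T)*, let $P^s$ be regular, and let $d_1=0$. If $|F^s_f|=|F^t_f|$ on $\mathbb R^c$ for every $f\in\mathcal H_{\mathcal X}$, then $P^s\sim P^t$.*

**Proof** *Step 1: a common multiplier.* By (T), each $F_f$ is entire of order at most two. Write $F^\vee(\xi)=F(-\xi)$. On $\mathbb R^c$ we have $F_f^\vee=\overline{F_f}$, so

$$F^t_fF_f^{t\vee}=F^s_fF_f^{s\vee}\quad\text{on }\mathbb C^c .$$

By Lemma 4(b) there is $f_0$ with $F^s_{f_0}\ne0$, and then $F^t_{f_0}\ne0$. Put $Q_f=F_f/F_{f_0}$. Applying the identity to $f+xf_0$ gives

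$$(x+Q^t_f)(x+Q_f^{t\vee})=(x+Q^s_f)(x+Q_f^{s\vee})\qquad(x\in\mathbb R).$$

This is an equality of polynomials over the field of meromorphic functions. So for each $f$, either $Q^t_f=Q^s_f$ or $Q^t_f=Q_f^{s\vee}$. Each alternative defines a linear subspace of $\mathcal H_{\mathcal X}$. A vector space is not a union of two proper subspaces, so one alternative holds for all $f$.

Replacing the target label by $-Y$ preserves the hypotheses and exchanges the alternatives. We may therefore assume that

$$F^t_f=wF^s_f\ \text{ for all }f,\qquad w=F^t_{f_0}/F^s_{f_0},\qquad ww^\vee=1 .$$

*Step 2: the label covariance.* By Lemma 4(a), $w$ is defined $\Lambda$-almost everywhere. It has modulus one there and satisfies $w^\vee=\bar w$. So multiplication by $w$ is an orthogonal operator $U$ on $\mathcal H$, and $C^t=UC^s$. Since $d_1=0$ and $C^s$ has dense range, Eq. (2) gives $V^t=UV^sU^*$.

Let $\varphi$ be the characteristic function of $\mu$, and put $\Gamma(\xi,\eta)=\varphi(\xi+\eta)-\varphi(\xi)\varphi(\eta)$. The complexification of $V$ has integral kernel $\Gamma(\xi,-\eta)$ on $L^2(\Lambda;\mathbb C)$. Hence

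$$\Gamma^t(\xi,\eta)=w(\xi)w(\eta)\,\Gamma^s(\xi,\eta) \tag{9}$$

almost everywhere. After clearing denominators, Lemma 4(a) in each variable extends Eq. (9) to a meromorphic identity on $\mathbb C^c\times\mathbb C^c$.

*Step 3: the multiplier is an exponential.* Let $\xi_0\in\mathbb C^c\setminus\{0\}$. The function $\Gamma^s(\xi_0,\cdot)$ is the Fourier transform of $(e^{i\xi_0\cdot y}-\varphi^s(\xi_0))\mu^s(dy)$. This measure is nonzero by (ii). Choose $\eta$ with $\Gamma^s(\xi_0,\eta)F^s_{f_0}(\eta)F^t_{f_0}(\eta)\ne0$. Then Eq. (9) shows that $w$ is holomorphic near $\xi_0$.

The origin is a removable singularity. For $c\ge2$ this is Hartogs' theorem. For $c=1$ it holds because $w$ is meromorphic with modulus one on the real line. Thus $w$ is entire. It has no zeros since $ww^\vee=1$, so $w=e^g$ with $g$ entire.

Take a complex line through the origin on which $F^s_{f_0}$ is not identically zero. On this line $F^s_{f_0}$ and $F^t_{f_0}$ have the same zeros with multiplicity. Hadamard's factorization shows that $g$ restricts to a polynomial of degree at most two. Such lines are dense, so $g$ is a polynomial of degree at most two. Since $g+g^\vee$ is constant, the quadratic part vanishes. Using $w(0)^2=1$ and $|w|=1$ on $\mathbb R^c$, we obtain

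$$w(\xi)=\pm e^{iy_0\cdot\xi},\qquad y_0\in\mathbb R^c .$$

*Step 4: conclusion.* Translate the target labels by $-y_0$. Now $F^t_f=\pm F^s_f$ with one sign for all $f$, and $\Gamma^t=\Gamma^s$.

The function $\Gamma$ is the Fourier transform of $\operatorname{diag}_\#\mu-\mu\otimes\mu$. So $\mu^t(E)\mu^t(E')=\mu^s(E)\mu^s(E')$ for disjoint Borel sets $E,E'$. Split $\mathbb R^c$ into three sets $\Omega_i$ of positive $\mu^s$-measure. The three pairwise products determine the three masses, so $\mu^t(\Omega_i)=\mu^s(\Omega_i)$. Taking $E\subset\Omega_i$ and $E'=\Omega_j$ with $j\ne i$ gives $\mu^t=\mu^s$.

Lemma 3 gives $P^t_X=P^s_X$. Finally, $F_f(\xi)$ is the integral of $f(x)e^{i\xi\cdot y}$ against $P-P_X\otimes\mu$, and these integrals determine that measure. Hence $P^t-P_X\otimes\mu=\pm(P^s-P_X\otimes\mu)$. ∎

### 4.5. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1** Suppose the stated distances vanish. By Proposition 2, the even entire function $F^s_fF_f^{s\vee}-F^t_fF_f^{t\vee}$ vanishes on the curve $\gamma$. It is zero by Lemma 4(a), and Proposition 3 gives $P^s\sim P^t$.

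Conversely, the maps $y\mapsto\pm y+y_0$ preserve every real stationary kernel. Passing to the mirror preserves both marginals and replaces $A$ by $-A$. Neither operation changes $M[\kappa_i]$, so the distances vanish by Lemma 3. ∎

**Proof of Corollary 1** The regression function of the mirror is $2\mathbb EY-\mathbb E[Y\mid X]$, which gives the first claim. If the mirror of $P^s$ is nonnegative, then $P^s\le2P^s_X\otimes P^s_Y$, so $I(X;Y)$ is at most one bit. Thus the mirror is excluded. The map $y\mapsto\pm y+y_0$ must preserve the common label law. A nonzero translation cannot do so, and a point reflection is excluded by assumption. ∎

### 4.6. Proof of Theorem 2

**Proof** By Proposition 2, every bounded radial $b$ satisfies

$$\int b\,|F^s_f|^2d\Lambda=\int b\,|F^t_f|^2d\Lambda\qquad\text{for all }f. \tag{10}$$

Taking $b=1$ and using Lemma 4(b), we get an orthogonal $U$ with $C^t=UC^s$. As before, $d_1=0$ gives $V^t=UV^sU^*$.

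For any bounded even $b\ge0$, put $B'=U^*BU$. Then Eq. (10) is equivalent to $B'=B$. Moreover, Eq. (4) gives

$$M^s_b-M^t_b=C^{s*}(I+BV^s)^{-1}(B-B')(I+V^sB')^{-1}C^s .$$

So three conditions are equivalent: $M^s_b=M^t_b$, Eq. (10), and $UB=BU$.

(a) These conditions hold for all bounded radial $b\ge0$. Truncate and radially mollify the spectral measure of $\ell/\varepsilon$. This gives measures $b_n\Lambda$ with each $b_n$ bounded and radial, whose kernels converge to $\ell/\varepsilon$ pointwise and boundedly. The operators $T$ converge in Hilbert–Schmidt norm, so $M^s[\ell/\varepsilon]=M^t[\ell/\varepsilon]$ by Eq. (1).

(b) Now $U$ commutes with multiplication by $b_0=e^{-|\xi|^2}$ and by $b_j=e^{-(\mathbf n_j\cdot\xi)^2/2}$ for $1\le j\le c$. So Eq. (10) holds for every monomial in $\mathbf b=(b_0,\dots,b_c)$. The image of the signed measure $\nu=(|F^s_f|^2-|F^t_f|^2)\Lambda$ under $\mathbf b$ has compact support and zero moments. It is therefore zero.

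Call $\xi$ generic if no nonempty subset of its coordinates sums to zero. If $\mathbf b(\xi')=\mathbf b(\xi)$, then $\xi'_j=\pm\xi_j$ for each $j$ and $\sum\xi'_j=\pm\sum\xi_j$. For generic $\xi$ this forces $\xi'=\pm\xi$.

Thus every compact symmetric set $E$ of generic points equals $\mathbf b^{-1}(\mathbf b(E))$, and $\nu(E)=0$. The density of $\nu$ is even and continuous, so $|F^s_f|=|F^t_f|$ on $\mathbb R^c$. Proposition 3 completes the proof. ∎

### 4.7. Proof of Theorem 3

We first turn a symmetry of the forms $W[\kappa]$ into a pair of laws.

**Lemma 5** *Let $\mu$ be an atomless law on $\mathbb R^c$ with all moments, whose support has nonempty interior. Let $J$ be a bounded operator on $L^2_0(\mu)$ with $J^2=I$ that is also bounded in the $L^\infty$ norm. Then there are regular laws $P^s,P^t$, with all marginals equal to $\mu$, such that:*

*(a) $d_{\ell,\varepsilon}=0$ whenever $J^*W[\ell/\varepsilon]J=W[\ell/\varepsilon]$;*

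*(b) the laws are unrelated unless $Ja=\pm a\circ\Phi$ for all $a$, with one sign and one $\mu$-preserving affine map $\Phi$;*

*(c) the laws are unrelated if $J-I$ has rank one.*

**Proof** Let $K(x,y)$ be the kernel $e^{-|x-y|^2}$, centered in both variables with respect to $\mu$. The self-adjoint operator $T[K]$ is injective, because the Gaussian has a positive Fourier transform. For small $\delta>0$, define probability measures

$$P^s=(1+\delta K(x,y))\,\mu\otimes\mu,\qquad P^t=\big(1+\delta\,[JK(x,\cdot)](y)\big)\,\mu\otimes\mu .$$

All their marginals equal $\mu$. For $g\in L_0^2(\mu)$, the conditional expectations of $g(Y)$ given $X$ are $\delta T[K]g$ and $\delta T[K]J^*g$. So both laws are regular. Also $A^t=JA^s$, and $A^s$ has dense range. Part (a) follows from Eq. (1) and Lemma 3.

If the laws are related, then $A^tf=\pm(A^sf)\circ\Phi$ for a $\mu$-preserving affine $\Phi$. Density of the range gives (b).

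For (c), suppose $Ja=\pm a\circ\Phi$. Then $\Phi^2=\mathrm{id}$, and $\Phi\ne\mathrm{id}$ because $J\ne\pm I$. Some coordinate $l$ of $y-\Phi(y)$ is nonzero. It has mean zero and satisfies $l\circ\Phi=-l$. Its centered powers are linearly independent, so both eigenspaces of $J$ are infinite dimensional. This contradicts the rank assumption. ∎

Now we prove the four parts of Theorem 3.

**Proof** (a) Let $\mu$ be uniform on $[-1,1]^c$. Let $e$ be a unit eigenfunction of $T[\ell]$ with positive eigenvalue. It is bounded because $\ell$ is bounded. If $T[\ell]=0$, take any bounded unit $e\in L^2_0(\mu)$. The reflection $J=I-2e\otimes e$ commutes with $T[\ell]$, so Lemma 5 applies for every $\varepsilon$.

(b) For $\tau>\sigma_2$ put

$$g(y)=ye^{-y^2/2\tau^2},\qquad \beta_i=\frac1{2(\tau^2-\sigma_i^2)}-\frac1{2\tau^2}.$$

Then $0<\beta_1<\beta_2$, and $\beta_1\Delta\to\sigma_1^2/(2\sigma_2^2)$ as $\tau\downarrow\sigma_2$. Fix $\tau$ with $\beta_1>\beta$. Put

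$$q_1=3Ne^{-\beta_1y^2},\qquad q_2=Ne^{-\beta_2y^2},\qquad q=q_1-2q_2\ge q_1/3,$$

where $N>0$ makes $q$ a probability density. Let $\mu=q\,dy$, so that $\mathbb Ee^{\beta Y^2}<\infty$.

The function $gq_i$ is a positive multiple of $ye^{-y^2/2(\tau^2-\sigma_i^2)}$. Hence $\ell^G_{\sigma_i}*(gq_i)=\varepsilon_ig$ for some $\varepsilon_i>0$, and this defines $\varepsilon_i$. The functions $a_i=gq_i/q$ are bounded and odd, and $T[\kappa_i]a_i=g$. Therefore $W[\kappa_i](a_i+g)=g$.

The choice of $q$ gives $a_1+g=2(a_2+g)$. So $e=a_2+g$ satisfies

$$W[\kappa_1]e=g/2,\qquad W[\kappa_2]e=g,\qquad\langle e,g\rangle>0 .$$

The involution $Ja=a-2\langle a,g\rangle e/\langle e,g\rangle$ is thus the reflection along $e$ for both quadratic forms, and it preserves both. Lemma 5 applies.

(c) A linear change of label coordinates makes both covariance matrices diagonal. The kernels are then invariant under coordinate sign changes, as radial kernels always are. Let $\mu$ be uniform on $[-1,1]^c$. Let $\Pi$ be the orthogonal projection onto the functions that are odd in $y_1$ and odd in $y_2$. Then $J=I-2\Pi$ is orthogonal and commutes with all the relevant operators $T$.

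Suppose $Ja=\pm a\circ\Phi$. Since $J$ fixes the coordinate functions, either $J=I$ or $Ja(y)=-a(-y)$. The first fails for $a=y_1y_2$, and the second fails for $a=y_1^2-1/3$. So the laws of Lemma 5 are unrelated.

(d) Let $\mu$ have density proportional to $1+\sum_jjy_j$ on $\{y\ge0,\ \sum_jy_j\le1\}$. An affine symmetry of $\mu$ permutes the vertices and preserves the density values at them. These values are distinct, so the symmetry is the identity.

Choose a bounded nonzero $e\in L^2_0(\mu)$. Choose a bounded nonzero $e'\in L^2_0(\mu)$ orthogonal to the finitely many vectors $W[\ell/\varepsilon]e$. For small $\delta>0$ put

$$P^{s}=\big(1+\delta e(x)(e+e')(y)\big)\mu\otimes\mu,\qquad P^{t}=\big(1+\delta e(x)(e-e')(y)\big)\mu\otimes\mu .$$

Then $A^{s}f=\delta\langle f,e\rangle_{L^2(\mu)}(e+e')$ and $A^{t}f=\delta\langle f,e\rangle_{L^2(\mu)}(e-e')$. The cross terms in Eq. (1) vanish, so all the given distances are zero. If the laws were related, then $e-e'=\pm(e+e')$, which is impossible. ∎
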